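\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\DeclareMathOperator{\act}{act}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof of output-based stability certificates for pathwise observable switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the stability of an unknown switched linear system whose outputs are measured, but whose states and modes are not. Wang, Jungers, Petreczky, Chen and Yu proved that a scenario program built from output trajectories bounds the joint spectral radius with high probability. They assume that initial states and modes are sampled independently and uniformly, that the system is pathwise observable within the chosen output window, and that no switching sequence is degenerate. We give a short, self-contained proof of their theorem, with the same bound and the same confidence level. It consists of a comparison of two Gaussian densities, a count of degrees of freedom and a polynomial identity, and it invokes no theorem of scenario optimization. A separate limiting argument shows that the non-degeneracy assumption can be dropped.
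\end{abstract}

\section{Introduction}
Cyber-physical systems often have to be certified stable when no reliable model is available. Switched linear systems (SLSs) are a standard test case for this task. An SLS is asymptotically stable under arbitrary switching exactly when its joint spectral radius (JSR) is less than one \cite{J09}, so the task is to bound the JSR from finitely many trajectories.

For measured states, Kenanian, Balkan, Jungers and Tabuada \cite{KBJT19} obtained such a bound from the scenario approach \cite{CG08,C10}. Berger, Jungers and Wang \cite{BJW21} improved its confidence level, and a different bound was derived by sensitivity analysis in \cite{RWJ21}. Wang, Jungers, Petreczky, Chen and Yu \cite{WJPCY23} then treated the case in which only outputs are measured. Their main result, \cite[Theorem 3]{WJPCY23}, is a probabilistic bound on the JSR of a pathwise observable SLS without degenerate switching sequences, under independent uniform sampling. We reprove it here as Theorem~\ref{thm:main}.

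The works closest to ours are the two on which the original proof rests. Its geometric part follows \cite[Theorem 15]{KBJT19}: the set of violating states is carried through a change of coordinates, and a ball is inscribed in the convex hull of the remaining states. The recent work \cite[Proposition 9]{VBJ26} also adapts that theorem. Its probabilistic part is \cite[Theorem 6]{BJW21}. There, essential sets of constraints are bounded by means of optimality conditions and Carath\'eodory's theorem, they are padded to a fixed size using auxiliary labels, and a Hausdorff moment problem is solved.

We make three contributions. First, we replace the geometric part by one eigenvector and a pointwise inequality between Gaussian densities. Second, we replace essential sets by the set of all active constraints. This set is unique by definition, and a count of degrees of freedom bounds its size. Third, we show that the theorem remains true without non-degeneracy, under the same observability and sampling assumptions (Theorem~\ref{thm:deg}).

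Several ingredients are borrowed. The spherical caps and the determinant factor in the bound originate in \cite{KBJT19}, and caps around extremal points are used in \cite{RWJ21,WJPCY23}. The bound on the number of decisive constraints was found in \cite{BJW21}. Dimension counts are a standard route to generic properties of optimization problems, see, e.g., \cite{DIL}. The confidence level is the classical one of Campi and Garatti \cite{CG08}, and we derive it by their later method of testing a moment identity against polynomials \cite{CG18}. We claim no novelty for that step, and refer to \cite{C26a,C26b} for recent general treatments.

Section~\ref{sec:problem} describes the setting, and Section~\ref{sec:proof} contains the entire proof of the main result. Section~\ref{sec:issues} treats degenerate sequences and compares the two proofs.

\textbf{Notation}. We write $[m]=\{1,\dots,m\}$ and $\mathcal{M}=[M]$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order on symmetric matrices. For $a,b>0$, the distribution function of the $\mathrm{Beta}(a,b)$ law is
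\[
\mathcal{I}(x;a,b)=\frac{\int_0^x t^{a-1}(1-t)^{b-1}\,dt}{\int_0^1 t^{a-1}(1-t)^{b-1}\,dt},
\]
and $\mathcal{I}^{-1}$ is its inverse in $x$.

\section{Problem statement and preliminaries}\label{sec:problem}

\noindent\textbf{Switched linear systems}
Let $\Sigma$ be the system
\[
x(t+1)=A_{\sigma_t}x(t),\qquad y(t)=C_{\sigma_t}x(t),\qquad t=0,1,\dots,
\]
with $x(t)\in\mathbb{R}^n$, $y(t)\in\mathbb{R}^p$ and $\sigma_t\in\mathcal{M}$. Its JSR is
\[
\rho(\Sigma)=\lim_{t\to\infty}\ \max_{\pmb{\sigma}\in\mathcal{M}^t}\|A_{\sigma_{t-1}}\cdots A_{\sigma_0}\|^{1/t}.
\]

\noindent\textbf{Pathwise observability}
Fix integers $1\le k<T$ and put $\ell=T-k$. Let $Y_t\in\mathbb{R}^{kp}$ be the stack of the outputs $y(t),\dots,y(t+k-1)$. Then $Y_t=\mathcal{O}_\Sigma(\sigma_t,\dots,\sigma_{t+k-1})\,x(t)$, where $\mathcal{O}_\Sigma(\sigma_0,\dots,\sigma_{k-1})$ has the block rows $C_{\sigma_j}A_{\sigma_{j-1}}\cdots A_{\sigma_0}$, $0\le j<k$. Throughout, $\Sigma$ is \emph{pathwise observable with index at most $k$}, which means that $\mathcal{O}_\Sigma(\pmb{\sigma})$ has rank $n$ for every $\pmb{\sigma}\in\mathcal{M}^k$.

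\medskip
\noindent\textbf{Data collection}
A sample is a pair $\xi=(x,\pmb{\sigma})$. The initial state $x$ is uniform on the unit sphere and, independently, $\pmb{\sigma}$ is uniform on $\mathcal{M}^T$. We observe the first and last output windows, $v=Y_0$ and $z=Y_\ell$. For fixed $\pmb{\sigma}$ both are linear in $x$, and $v\ne0$ when $x\neq0$. Given independent samples $\xi_1,\dots,\xi_N$ and a constant $\bar\lambda\ge1$, the scenario program of \cite{WJPCY23} is
\begin{equation}\label{eq:program}
\begin{aligned}
&\min_{\gamma\ge0,\ P}\ (\gamma,\|P\|_F)\quad\text{in lexicographic order}\\
&\text{s.t. } z_i^\top Pz_i\le\gamma^{2\ell}\,v_i^\top Pv_i\quad(i\in[N]),\qquad I\preceq P\preceq\bar\lambda I .
\end{aligned}
\end{equation}
Its solution $(\gamma^*,P^*)$ exists by compactness. It is unique, because the matrices feasible for the optimal $\gamma$ form a compact convex set, which has exactly one element of least Frobenius norm.

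\begin{definition}[{\cite[Definition 4]{WJPCY23}}]\label{def:deg}
A sequence $\pmb{\sigma}\in\mathcal{M}^T$ is \emph{degenerate} if, for some $P\succ0$ and $\gamma\ge0$, the quadratic form $x\mapsto z^\top Pz-\gamma^{2\ell}v^\top Pv$ vanishes identically.
\end{definition}

\noindent\textbf{Formal problem formulation}
We wish to bound $\rho(\Sigma)$ in terms of $(\gamma^*,P^*)$. The bound involves the number $d=kp(kp+1)/2$ of free entries of $P$, and the functions
\begin{align*}
\chi_\Sigma(P,k)&=\max_{\pmb{\sigma}\in\mathcal{M}^k}\sqrt{\frac{\det Q_{\pmb{\sigma}}}{\lambda_{\min}(Q_{\pmb{\sigma}})^n}},
\qquad\text{where } Q_{\pmb{\sigma}}=\mathcal{O}_\Sigma(\pmb{\sigma})^\top P\,\mathcal{O}_\Sigma(\pmb{\sigma}),\\
\delta(\theta)&=\begin{cases}\sqrt{1-\mathcal{I}^{-1}(2\theta;\frac{n-1}{2},\frac12)}&\text{if }0\le\theta<\frac12,\\ 0&\text{if }\theta\ge\frac12,\end{cases}\\
\phi(\epsilon;d,N)&=1-\mathcal{I}(\epsilon;d,N-d+1).
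\end{align*}
These formulas, taken from \cite{WJPCY23}, are defined for $n\ge2$ and $N\ge d$, which we assume throughout. An upper bound with denominator zero is read as $+\infty$.

\section{Stability certificates from output data}\label{sec:proof}
Fix $\epsilon\in(0,1)$. For $P\succ0$, define a growth ratio and a threshold,
\[
r(P,\xi)=\frac{z^\top Pz}{v^\top Pv},\qquad
b(P)=\rho(\Sigma)^{2\ell}\,\delta\!\left(\frac{\epsilon M^T\chi_\Sigma(P,k)}{2}\right)^{2}.
\]
With $g=\gamma^{2\ell}$, the sampled constraints of \eqref{eq:program} read $r(P,\xi_i)\le g$. We first show that a fresh sample reaches the threshold with probability at least $\epsilon$. We then show that the solution of \eqref{eq:program} rarely leaves that much probability at or above its level $g$.

Rescaling $x$ does not change $r$. \emph{We therefore take all initial states to be standard Gaussian vectors from now on.}

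\subsection{Growth along a random trajectory}

\begin{lemma}\label{lem:growth}
For every $P\succ0$, we have $\mathbb{P}\{r(P,\xi)\ge b(P)\}\ge\epsilon$.
\end{lemma}
Proof: Write $\chi=\chi_\Sigma(P,k)$ and $a=\epsilon M^T\chi$. We may assume $a<1$, since otherwise $b(P)=0$.

Let $R=\max_\xi r(P,\xi)$. Along every trajectory, $Y_{t+\ell}^\top PY_{t+\ell}\le R\,Y_t^\top PY_t$. By observability, $c_1\|x(t)\|^2\le Y_t^\top PY_t\le c_2\|x(t)\|^2$ for constants $c_1,c_2>0$ that do not depend on the switching. Hence every product of $j\ell$ system matrices has squared norm at most $(c_2/c_1)R^j$, and so $R\ge\rho(\Sigma)^{2\ell}$.

Fix a sequence $\pmb{\sigma}\in\mathcal{M}^T$ at which $R$ is attained. Put $Q=Q_{(\sigma_0,\dots,\sigma_{k-1})}$ and $w=Q^{1/2}x$. For this sequence, $r=w^\top Hw/\|w\|^2$ for a matrix $H\succeq0$ with largest eigenvalue $R$. If $e$ is a corresponding unit eigenvector, then $H\succeq R\,ee^\top$. Therefore $r\ge b(P)$ whenever $w$ lies in the cone
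\[
\Gamma=\{w\neq0:\ |e^\top w|\ge\delta(a/2)\,\|w\|\}.
\]
The standard Gaussian measure of $\Gamma$ is $a$, because under that measure $1-(e^\top w)^2/\|w\|^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law.

The vector $Q^{1/2}x/\sqrt{\lambda_{\min}(Q)}$ is centered Gaussian with covariance $S=Q/\lambda_{\min}(Q)$. Since $S\succeq I$ and $\det S\le\chi^2$, its density satisfies
\[
\frac{\exp(-\frac12\zeta^\top S^{-1}\zeta)}{(2\pi)^{n/2}\sqrt{\det S}}\ \ge\ \frac1\chi\cdot\frac{\exp(-\frac12\|\zeta\|^2)}{(2\pi)^{n/2}}\qquad\text{for all }\zeta\in\mathbb{R}^n .
\]
As $\Gamma$ is a cone, $\mathbb{P}\{Q^{1/2}x\in\Gamma\}\ge a/\chi=\epsilon M^T$. The claim follows because $\pmb{\sigma}$ is drawn with probability $M^{-T}$, independently of $x$. $\Box$

\subsection{Active samples}
Extend the data to an infinite i.i.d.\ sequence $\xi_i=(x_i,\pmb{\sigma}^i)$, $i\ge1$. For a finite nonempty index set $L$, let $(g_L,P_L)$ be the solution of \eqref{eq:program}, in the variables $(g,P)$, with $L$ in place of $[N]$. It is a semialgebraic, hence measurable, function of the samples. Its set of \emph{active} samples is
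\[
\act(L)=\{i\in L:\ r(P_L,\xi_i)=g_L\}.
\]
This set is nonempty, because $g_L=\max_{i\in L}r(P_L,\xi_i)$.

The next lemma says that the active samples determine the solution, and that there are at most $d$ of them. The reason for the number $d$ is that $(g,P)$ has $d$ degrees of freedom once the scale of $P$ is fixed. We count degrees of freedom by the transcendence degree \cite[Chapter VIII, \S1]{Lang}, which is the largest number of algebraically independent elements in a field extension. Adjoining to a field $m$ numbers that satisfy a nonzero polynomial equation over it raises this degree by at most $m-1$.

\begin{lemma}\label{lem:active}
(i) Let $\emptyset\ne J\subseteq L$. Then $\act(L)=J$ if and only if $\act(J)=J$ and $r(P_J,\xi_i)<g_J$ for all $i\in L\setminus J$. In that case $(g_L,P_L)=(g_J,P_J)$.\\
(ii) If no sequence in $\mathcal{M}^T$ is degenerate, then $|\act(L)|\le d$ almost surely.
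\end{lemma}
Proof: (i) If $(g_J,P_J)$ is feasible for $L$, then it is optimal for $L$. This gives the ``if'' part. Conversely, let $\act(L)=J$. It suffices to show that the two solutions coincide. If they do not, then either $g_J<g_L$, or $g_J=g_L$ and $\|P_J\|_F<\|P_L\|_F$. Move $P_L$ slightly towards $P_J$. The ratios indexed by $L\setminus J$ stay below $g_L$ by continuity. Since $z_i^\top Pz_i-g_L\,v_i^\top Pv_i$ is convex (indeed linear) in $P$, the ratios indexed by $J$ drop below $g_L$ in the first case. In the second case they stay at most $g_L$, and the norm decreases. Both cases contradict the optimality of $(g_L,P_L)$.

(ii) Let $\mathbb{F}$ be the countable field generated by the entries of the system matrices $A_j,C_j$. A nonzero polynomial vanishes only on a Lebesgue null set. So, almost surely, the coordinates of $x_1,x_2,\dots$ are algebraically independent over $\mathbb{F}$.

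We have $\det(P_L-I)=0$, since otherwise $P_L$ could be scaled down without increasing any ratio. Hence the field generated over $\mathbb{F}$ by $g_L$ and the $d$ entries of $P_L$ has transcendence degree at most $d$. Each active $x_i$ is a zero of the quadratic form $x\mapsto z^\top P_Lz-g_L\,v^\top P_Lv$ associated with $\pmb{\sigma}^i$. This form has its coefficients in that field, and it is nonzero by non-degeneracy. Adjoining the coordinates of all $s=|\act(L)|$ active states thus gives a field of transcendence degree at most $d+(n-1)s$ over $\mathbb{F}$. It contains $ns$ algebraically independent numbers, so $s\le d$. $\Box$

\subsection{The confidence level}
Let $\tau_L$ be the conditional probability, given the data, that a fresh sample $\xi$ satisfies $r(P_L,\xi)<g_L$. The following proof uses the method of \cite{CG18}.

\begin{lemma}\label{lem:tail}
If no sequence in $\mathcal{M}^T$ is degenerate, then $\mathbb{P}\{\tau_{[N]}\le1-\epsilon\}\le\phi(\epsilon;d,N)$.
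\end{lemma}
Proof: For Borel sets $E\subseteq[0,1]$, put $\nu_s(E)=\mathbb{P}\{\act([s])=[s],\ \tau_{[s]}\in E\}$. Given the samples indexed by a set $J\subseteq[m]$ of size $s$, the other $m-s$ samples all satisfy $r(P_J,\xi_i)<g_J$ with probability $\tau_J^{m-s}$. Summing over the possible active sets and using Lemma~\ref{lem:active}, we get, for every $m\ge1$,
\begin{equation}\label{eq:law}
\mathbb{P}\{\tau_{[m]}\in E\}=\sum_{s=1}^{\min(d,m)}\binom ms\int_E\tau^{m-s}\,d\nu_s(\tau)=\sum_{s=1}^d\frac1{s!}\int_E(\tau^m)^{(s)}\,d\nu_s(\tau),
\end{equation}
where $(s)$ denotes the $s$-th derivative. For $E=[0,1]$ the left side is $1$. By linearity,
\begin{equation}\label{eq:identity}
f(1)=\sum_{s=1}^d\frac1{s!}\int_{[0,1]}f^{(s)}\,d\nu_s\qquad\text{for every polynomial $f$ with $f(0)=0$.}
\end{equation}

Now let $E=[0,1-\epsilon]$, and let $h$ be any polynomial with $h\ge(\tau^N)^{(d)}\mathbf{1}_E$ on $[0,1]$. Let $f$ be the polynomial with $f^{(d)}=h$ whose derivatives of orders $0,\dots,d-1$ vanish at $0$. Those of $\tau^N$ vanish there too, since $N\ge d$. Repeated integration from $0$ therefore gives $f^{(s)}\ge(\tau^N)^{(s)}\mathbf{1}_E$ on $[0,1]$ for all $s\le d$. By \eqref{eq:law}, \eqref{eq:identity} and Taylor's formula,
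\[
\mathbb{P}\{\tau_{[N]}\in E\}\le f(1)=\int_0^1h(\tau)\,\frac{(1-\tau)^{d-1}}{(d-1)!}\,d\tau .
\]
The function $(\tau^N)^{(d)}\mathbf{1}_E$ is continuous except for one jump. It can thus be approximated from above in $L^1[0,1]$ by continuous functions and, by the Weierstrass theorem, by polynomials $h$. The right side then tends to
\[
\frac{N!}{(N-d)!\,(d-1)!}\int_0^{1-\epsilon}\tau^{N-d}(1-\tau)^{d-1}\,d\tau=\phi(\epsilon;d,N).\qquad\Box
\]

\subsection{Main result: The probabilistic bound on the JSR}

\begin{theorem}[{\cite[Theorem 3]{WJPCY23}}]\label{thm:main}
Let $\Sigma$ be pathwise observable with index at most $k\le T-1$, and suppose that no sequence in $\mathcal{M}^T$ is degenerate. Let $(\gamma^*,P^*)$ solve \eqref{eq:program} for $N$ independent uniform samples, as in Section~\ref{sec:problem}. Then, for every $\epsilon\in(0,1)$, with probability at least $1-\phi(\epsilon;d,N)$,
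\begin{equation}\label{eq:main}
\rho(\Sigma)\le\frac{\gamma^*}{\sqrt[T-k]{\delta\!\left(\frac{\epsilon M^T\chi_\Sigma(P^*,k)}{2}\right)}} .
\end{equation}
\end{theorem}
Proof: If \eqref{eq:main} fails, then $g_{[N]}<b(P_{[N]})$, and Lemma~\ref{lem:growth} gives $\tau_{[N]}\le1-\epsilon$. By Lemma~\ref{lem:tail}, this has probability at most $\phi(\epsilon;d,N)$. $\Box$

\section{Technical issues}\label{sec:issues}
The proof of Theorem~\ref{thm:main} is complete, and it uses nothing from this section.

\subsection{Degenerate switching sequences}
Non-degeneracy can be restrictive when $kp\ge2n$. For a fixed sequence, write $v=Vx$ and $z=Zx$. If the $2n$ columns of $[V\ Z]$ are linearly independent, then they are orthonormal for the inner product defined by some $P\succ0$. In that case $V^\top PV=Z^\top PZ$, and the sequence is degenerate with $\gamma=1$. For example, take $M\ge2$, $C_j=I$ for all $j$, $k=2$ and $T=3$. The sequence $(1,2,1)$ has
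\[
\det[V\ Z]=\det\begin{pmatrix}I&A_1\\A_1&A_2A_1\end{pmatrix}=\det(A_2-A_1)\det A_1,
\]
so it is degenerate for almost every pair $A_1,A_2$.

For measured states, the question of removing the analogous assumption was raised in \cite{BJW21}. Knowing that $d$ samples determine a solution does not by itself give the confidence level $1-\phi(\epsilon;d,N)$, as shown in \cite{C26b}. For the program \eqref{eq:program}, however, nothing is lost.

\begin{theorem}\label{thm:deg}
Under the observability and sampling assumptions of Theorem~\ref{thm:main}, for every $\epsilon\in(0,1)$, the bound \eqref{eq:main} holds with probability at least $1-\phi(\epsilon;d,N)$ even if some sequences in $\mathcal{M}^T$ are degenerate.
\end{theorem}

The appendix proves this by perturbing the constraints at random, in the spirit of the constraint heating of \cite{CG08}. The perturbation is chosen so that the perturbed solutions converge to the particular matrix $P^*$ appearing in \eqref{eq:main}.

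\subsection{Comparison with the original proof}
Table~\ref{tab:comp} lists the steps of the original proof, including those that it imports, together with their replacements.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.52\linewidth}|p{0.38\linewidth}|}
\hline
Original proof & This paper\\
\hline
Union of the violating sets over all sequences, and an almost-Lyapunov theorem \cite{WJPCY23} & One maximizing sequence\\
\hline
Smallest inscribed ball over all violating sets of given measure \cite{KBJT19} & The inequality $H\succeq R\,ee^\top$\\
\hline
Transfer of measures between a sphere and an ellipsoid \cite{KBJT19} & One inequality between densities\\
\hline
Size of essential sets, by normal cones and Carath\'eodory's theorem, and their almost sure uniqueness \cite{BJW21} & The active set, and the count $ns\le d+(n-1)s$\\
\hline
Padding by labels, and a Hausdorff moment problem \cite{C10,BJW21} & The identity \eqref{eq:identity}, following \cite{CG18}\\
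\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comp}
\end{table}

\section{Conclusions}
For pathwise observable SLSs under independent uniform sampling, we have derived the stability certificate of \cite{WJPCY23} from three short lemmas, with unchanged constants. The JSR and the factor $\chi_\Sigma$ appear only in the first lemma. Non-degeneracy serves only to make one polynomial nonzero, and a vanishing perturbation can take over that role.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:deg}}
Attach to each sample an independent variable $u$, uniform on $[1,2]$. For an integer $q\ge1$, replace $r$ by
\[
r_q(P,\xi,u)=\frac{z^\top Pz+u\,\psi_q(P)}{v^\top Pv},\qquad \psi_q(P)=\left(\frac{\|P\|_F}{q}\right)^{2q}.
\]
Let $(g^{(q)},P^{(q)})$ solve the resulting program with $N$ samples. The arguments of Section~\ref{sec:proof} apply to $r_q$, for the following reasons.
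\begin{itemize}
\item Lemma~\ref{lem:growth} holds because $r_q\ge r$.
\item Uniqueness of the solution and Lemma~\ref{lem:active}(i) hold because the constraint function $z^\top Pz+u\,\psi_q(P)-g\,v^\top Pv$ is convex in $P$.
\item Scaling $P$ down does not increase $r_q$. The constraint function is a polynomial in $(x,u)$ over the field generated by $\mathbb{F}$, $g$ and the entries of $P$. It is nonzero, since the coefficient of $u$ is positive. The count in Lemma~\ref{lem:active}(ii) thus becomes $(n+1)s\le d+ns$, and it needs no non-degeneracy assumption.
\item The proof of Lemma~\ref{lem:tail} uses only the conclusions of Lemma~\ref{lem:active} and the fact that the samples are i.i.d.
\end{itemize}
As in the proof of Theorem~\ref{thm:main}, we obtain
\begin{equation}\label{eq:perturbed}
\mathbb{P}\{g^{(q)}<b(P^{(q)})\}\le\phi(\epsilon;d,N)\qquad\text{for every }q.
\end{equation}

Now fix the samples. Put $G(P)=\max_{i\in[N]}r(P,\xi_i)$ and $g^*=G(P^*)=(\gamma^*)^{2\ell}$. Choose $\alpha,\beta>0$ such that $\alpha\le u_i/(v_i^\top Pv_i)\le\beta$ for all $i\in[N]$ and all $I\preceq P\preceq\bar\lambda I$. The optimality of $P^*$ and of $P^{(q)}$ gives
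\[
g^*+\alpha\,\psi_q(P^{(q)})\ \le\ G(P^{(q)})+\alpha\,\psi_q(P^{(q)})\ \le\ g^{(q)}\ \le\ g^*+\beta\,\psi_q(P^*).
\]
Since $\psi_q(P^*)\to0$ as $q\to\infty$, both $g^{(q)}$ and $G(P^{(q)})$ tend to $g^*$. Comparing the two ends also gives
\[
\|P^{(q)}\|_F\le(\beta/\alpha)^{1/(2q)}\,\|P^*\|_F .
\]
Every cluster point of $P^{(q)}$ therefore minimizes $G$ over $I\preceq P\preceq\bar\lambda I$ and has norm at most $\|P^*\|_F$, so it equals $P^*$. By compactness, $P^{(q)}\to P^*$.

The function $b$ is continuous. If \eqref{eq:main} fails, then $g^*<b(P^*)$, and hence $g^{(q)}<b(P^{(q)})$ for all large $q$. By Fatou's lemma and \eqref{eq:perturbed}, this has probability at most $\phi(\epsilon;d,N)$. $\Box$

\end{document}
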